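\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Yh}{\hat Y}
\newcommand{\fl}{\mathit{fl}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{Communication Lower Bounds for the\\ Mixed Precision $s$-step Lanczos Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $s$-step Lanczos algorithm obtains $s$ iterations from one global reduction. Its local error bounds are of order $\eps\Gamma^2$, where $\eps$ is the working precision and $\Gamma$ is the condition number of the $s$-step basis. Carson and Gergelits lowered them to $\eps\Gamma$ by reducing the whole Gram matrix in doubled precision. In exact arithmetic that matrix has only $O(s)$ independent entries, so one may hope to keep the improvement with much shorter messages. We determine how far this is possible for the first outer loop with a Chebyshev basis, when the reduction sees only the computed basis.

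For $\eps\Gamma\le\delta\le\min\{\eps\Gamma^2,1/\Gamma\}$, a single reduction that guarantees local errors $\delta$ needs $\frac12s^2\log_2(\eps\Gamma^2/\delta)$ bits. Here powers of $s$ are suppressed in the range and inside the logarithm. The messages may be arbitrary, the hard inputs are actual floating point computations, and the constant $\frac12$ is sharp. We then allow $r$ adaptive reductions of exact inner products. With $2s+1$ inner products in each, the Ritz values can be found with error of order $\eps\Gamma+\eps^{2-2^{1-r}}\Gamma^2$, when this is small. For deterministic methods and worst-case basis errors, this is optimal up to factors depending on $s$, even with $s^2/(2r^2)$ inner products per reduction.
\end{abstract}

\section{Introduction}

Given a symmetric matrix $A$ and a unit vector $v_1$, the Lanczos algorithm builds an orthonormal basis of a Krylov subspace together with a tridiagonal matrix. The eigenvalues of this matrix, the Ritz values, approximate those of $A$. On a parallel machine, every iteration waits for global inner products. The $s$-step variant first generates a polynomial basis for $s$ iterations, then forms the Gram matrix of that basis in one reduction, and finally runs the iterations locally on coordinate vectors.

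Rounding errors are then amplified by the condition number $\Gamma$ of the basis. Carson and Demmel \cite{CD} showed that Paige's local error bounds \cite{P76} survive with the working precision $\eps$ replaced by $\eps\Gamma^2$. Carson and Gergelits \cite{CG} obtained $\eps\Gamma$ by computing and applying the Gram matrix in precision $\eps^2$, while leaving all products with $A$ in precision $\eps$. Their reduction carries $\Theta(s^2)$ numbers of doubled length.

This message looks redundant. Over $s$ iterations the classical algorithm reduces only $2s$ numbers, and the exact Gram matrix is determined by $O(s)$ moments. Those moments suffice for the bound $\eps\Gamma^2$. They also suffice for the bound $\eps\Gamma$ if the basis itself is computed in doubled precision. Can one have the bound $\eps\Gamma$, a working precision basis, and a single short reduction together?

We show that one cannot, as long as the reduction sees $A$ only through the computed basis. We study the first outer loop with a Chebyshev basis and prove two results.

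The first counts bits in one reduction. In the range stated in Theorem~\ref{thm:bits}, \emph{each bit of accuracy gained over $\eps\Gamma^2$ costs one bit for essentially every entry of the symmetric Gram matrix}. For $s^{O(1)}\le\Gamma\le\eps^{-1/2}/s^{O(1)}$, the guarantee of \cite{CG} therefore requires $\Omega(s^2\log\Gamma)$ bits. The bound allows arbitrary messages and randomization, and its hard inputs are produced by the usual recurrence in round-to-nearest arithmetic.

The second result asks whether a few more reductions can replace the long message. With $r$ reductions of $2s+1$ exact inner products each, the Ritz values can be found to order
\begin{equation}\label{eq:dr}
\delta_r=\eps\Gamma+\eps^{2-2^{1-r}}\Gamma^2
\end{equation}
whenever this is small. For deterministic methods and worst-case basis errors, no better order is possible with up to $s^2/(2r^2)$ inner products per reduction. The constant in this lower bound depends on $s$. For fixed $s\ge5r^2$, the largest usable $\Gamma$ is thus of order $\eps^{-1/2},\eps^{-3/4},\eps^{-7/8},\dots$ for $r=1,2,3,\dots$ short reductions. One full Gram matrix reaches order $\eps^{-1}$.

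Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:set} fixes the model. Section~\ref{sec:bits} treats a single reduction and Section~\ref{sec:rounds} treats several. Section~\ref{sec:con} lists what remains open.

\section{Related work}\label{sec:rel}

The analyses in \cite{CD,CG} extend those of Paige \cite{P76,P80} and give upper bounds for particular algorithms. Yamazaki, Tomov, and Dongarra \cite{YTD} used a Gram matrix in doubled precision for Cholesky QR. Sinha \cite{Sin} recently gave exact rounding examples for classical Krylov methods.

Working with $O(s)$ moments goes back at least to the $s$-step method of Chronopoulos and Gear \cite{ChG}. D'Ambra et al.\ \cite{DA} describe the moment structure of Chebyshev Gram matrices in exact arithmetic. The benefit of taking moments in a well-adapted basis is classical \cite{Gau}. Our multi-round scheme finds such a basis by a regularized iteration that resembles shifted Cholesky QR \cite{Fuk}.

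The closest lower bounds we know concern unstructured data. Demmel et al.\ \cite[Appendix G]{DGHL} show that computing the triangular factor of a general matrix with $k$ columns requires $k(k+1)/2$ words of one-way communication. Andoni et al.\ \cite{And} bound the size of sketches of quadratic forms. These results do not settle our question, because our Gram matrix is within rounding error of a space of dimension $2s+1$, and it need not be recovered. Here the quadratic cost is caused by the rounding errors. We know of no earlier bound of this kind, nor of the rates \eqref{eq:dr}.

We borrow three general techniques. Reduction from the indexing problem \cite{KNR} is standard in linear algebra \cite{CW}. The idea of eliminating rounds one at a time comes from communication complexity \cite{MNSW}. Sending only residues of numbers that the receiver can predict is familiar from distributed averaging \cite{Dav}.

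\section{The reduction in $s$-step Lanczos}\label{sec:set}

Let $s\ge2$. Norms are Euclidean or spectral. We write $a\lesssim b$ if $a\le s^kb$ for an absolute constant $k$. A hypothesis $a\ll b$ means $a\le s^{-k}b$ for a sufficiently large absolute constant $k$.

Let $\phi_j$ be the Chebyshev polynomials of the first kind and $\cP_m$ the real polynomials of degree at most $m$. We identify a polynomial with its vector of Chebyshev coefficients. As in \cite{CG}, the first basis has $s+2$ columns:
\[
Y(A,v)=[\phi_0(A)v,\dots,\phi_{s+1}(A)v],\qquad Y(A,v)\,p=p(A)v .
\]
We abbreviate $Y=Y(A,v_1)$, and $xp$ denotes the polynomial $x\,p(x)$.

\begin{dfn}
An \emph{$(\eps,\Gamma)$-instance}, where $0<\eps\le1\le\Gamma$, consists of a symmetric $A$ with $\|A\|\le1$, a unit vector $v_1$, and a matrix $\Yh$ of full column rank such that
\[
\|\Yh-Y\|\le\eps,\qquad \|\Yh^+\|\le\Gamma .
\]
\end{dfn}

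For $\eps\le1/2$, the condition number $\|\Yh^+\|\,\||\Yh|\|$ used in \cite{CG} agrees with $\|\Yh^+\|$ up to a power of $s$. The usual way to compute $\Yh$ is
\begin{equation}\label{eq:kernel}
w_j=\fl(A\hat y_j),\qquad \hat y_1=w_0,\qquad \hat y_{j+1}=\fl(2w_j-\hat y_{j-1}).
\end{equation}
We use binary round-to-nearest arithmetic with unit roundoff $u$, sum each row from left to right, and ignore underflow and overflow.

\begin{lem}\label{lem:rec}
Let $A$ be symmetric with $\|A\|\le1$. If $\|W(xp)-AWp\|\le f\|p\|$ for all $p\in\cP_s$, then $\|W-Y(A,W\phi_0)\|\lesssim f$.
\end{lem}
\begin{proof}
The columns of the difference obey the Chebyshev recurrence with zero initial vector and forcing terms of norm at most $2f$. Each term is propagated by a Chebyshev polynomial of the second kind in $A$, whose norm is at most $s+1$.
\end{proof}

Suppose $A$ has at most $N$ nonzeros per row, $\|\hat y_0-v_1\|\lesssim u$, and $N^{3/2}u\ll1$. Then \eqref{eq:kernel} has $f\lesssim N^{3/2}u\|\Yh\|$, and hence
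\begin{equation}\label{eq:fwd}
\|\Yh-Y\|\lesssim N^{3/2}u .
\end{equation}

The output of an outer loop consists of scalars $\alpha_1,\dots,\alpha_s$ and $\beta_2,\dots,\beta_{s+1}\ge0$, and coordinate vectors $p_j\in\cP_{j-1}$ for $1\le j\le s+1$. Put $\hat v_j=\Yh p_j$, $\hat V_j=[\hat v_1,\dots,\hat v_j]$, $p_0=0$, and $\beta_1=0$. Let $\hat T_j$ be the symmetric tridiagonal matrix of order $j$ formed from the scalars.

\begin{dfn}
The output is \emph{$\delta$-accurate} if
\begin{align}
\|A\hat v_j-\beta_j\hat v_{j-1}-\alpha_j\hat v_j-\beta_{j+1}\hat v_{j+1}\|&\le\delta &&(1\le j\le s),\label{eq:a}\\
\beta_{j+1}|\hat v_j^T\hat v_{j+1}|&\le\delta &&(1\le j\le s),\label{eq:b}\\
\big|\,\|\hat v_j\|^2-1\,\big|&\le\delta &&(1\le j\le s+1).\label{eq:c}
\end{align}
\end{dfn}

These are the first three bounds of \cite[Theorem 4.2]{CG}. Up to dimensional factors, they hold there with $\delta=\eps\Gamma$, and in uniform precision with $\delta=\eps\Gamma^2$.

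Let $G$ and $H$ be the Gram matrices of the first $s+1$ columns of $\Yh$ and $Y$. With $\mu_j=v_1^T\phi_j(A)v_1$,
\begin{equation}\label{eq:mom}
H_{ij}=\tfrac12(\mu_{i+j}+\mu_{|i-j|}),\qquad 0\le i,j\le s .
\end{equation}
Let $\cH$ be the space of all matrices of this form, with arbitrary real $\mu_0,\dots,\mu_{2s}$. It has dimension $2s+1$.

The inner loop can be run with any positive definite substitute $\tilde G$ for $G$. Put $\langle p,q\rangle=p^T\tilde Gq$, let $p_1$ be the normalized $\phi_0$, and set
\begin{equation}\label{eq:inner}
\alpha_j=\langle p_j,xp_j-\beta_jp_{j-1}\rangle,\qquad
\beta_{j+1}p_{j+1}=xp_j-\beta_jp_{j-1}-\alpha_jp_j,
\end{equation}
where $\beta_{j+1}>0$ normalizes $p_{j+1}$. Our upper bounds concern communication only, so all local work after the formation of $\Yh$ is taken to be exact.

\begin{lem}\label{lem:sub}
Suppose $\pm(\tilde G-H)\preceq\zeta H$ and $\zeta+\eps\Gamma\ll1$. Then the output of \eqref{eq:inner} is $\delta$-accurate with $\delta\lesssim\zeta+\eps\Gamma$. If also $\tilde G\in\cH$, the ordered eigenvalues of $\hat T_s$ are within $4\zeta$ of the Ritz values from $s$ exact Lanczos steps on $(A,v_1)$.
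\end{lem}
\begin{proof}
Since $\|\Yh p-Yp\|\le\eps\Gamma\|\Yh p\|$, the forms $G$ and $H$ agree to relative error $O(\eps\Gamma)$. The $p_j$ are normalized in $\tilde G$, and consecutive ones are orthogonal in $\tilde G$. Also $\|Y(xp)\|\le\|Yp\|$, so $\beta_{j+1}\le2+\beta_j$. This gives \eqref{eq:b} and \eqref{eq:c}. The vector in \eqref{eq:a} equals
\begin{equation}\label{eq:res}
A(\Yh-Y)p_j-(\Yh-Y)(xp_j),
\end{equation}
whose norm is at most $3\eps\|p_j\|\le6\eps\Gamma$.

If $\tilde G\in\cH$, then $\langle xp,q\rangle=\langle p,xq\rangle$ on $\cP_{s-1}$, and all the $p_j$ are orthonormal. The eigenvalues of $\hat T_s$ are then the min-max values of $\langle p,xp\rangle/\langle p,p\rangle$ on $\cP_{s-1}$. Replacing $\tilde G$ by $H$ changes this quotient by at most $2\zeta/(1-\zeta)$.
\end{proof}

\section{The cost of a single reduction}\label{sec:bits}

In a \emph{one-way protocol}, the rows of $\Yh$ are divided between a sender and a receiver. Both know $s,\eps,\Gamma,\delta$ and may share random bits. They have no other access to $A$. The sender transmits $L$ bits, and the receiver produces the output. Local computation is unrestricted. Any single reduction on two processors is such a protocol, whether it combines Gram matrices, triangular factors, or sketches.

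\begin{thm}\label{thm:bits}
There is an absolute constant $\kappa$ for which the following holds. Let $M=(s+1)(s+2)/2$ and assume
\begin{equation}\label{eq:range}
s^\kappa\eps\Gamma\le\delta\le s^{-\kappa}\min\{\eps\Gamma^2,\,1/\Gamma\}.
\end{equation}
\begin{enumerate}
\item[(i)] If a one-way protocol gives a $\delta$-accurate output with probability at least $\varrho\ge1/2$ on every $(\eps,\Gamma)$-instance, then
\[
L\ge\varrho\,M\log_2\frac{\eps\Gamma^2}{s^\kappa\delta}.
\]
This remains true if we admit only floating point matrices $A$ of order $3s+4$ and bases computed by \eqref{eq:kernel}, for a suitable $u\in[s^{-\kappa}\eps,\eps]$.
\item[(ii)] For any division of the rows among $P$ processors, a $\delta$-accurate output can be computed deterministically from one sum reduction whose length in bits is at most
\[
M\log_2\frac{s^\kappa P\,\eps\Gamma^2}{\delta}+(2s+1)\log_2\frac1\eps .
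\]
\end{enumerate}
\end{thm}

\paragraph{Remarks}
Take $\delta=s^\kappa\eps\Gamma$ and $\varrho=1$. For $s^{2\kappa}\le\Gamma\le s^{-\kappa}\eps^{-1/2}$ we get $L\ge M\log_2(\Gamma/s^{2\kappa})$. At the top of this range, as $\eps\to0$, this is half a working precision word per Gram entry. The algorithm of \cite{CG} sends two words per entry, so only a constant factor can be saved there.

The proof of (ii) shows which bits matter. Apart from $2s+1$ entries, the leading word of each entry is predictable. The information that must be sent lies in the trailing word, which is the part that mixed precision adds.

\subsection{Proof of Theorem~\ref{thm:bits}(i)}

We hide a table of $M$ numbers in the sender's rows and an index in the receiver's rows. Any two such sets of rows turn out to form the computed basis of some symmetric matrix. A $\delta$-accurate output then reveals the indexed number.

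We work with parameters satisfying
\begin{equation}\label{eq:par}
\sigma\ll1,\qquad u\le\eta\ll1,\qquad \sigma^2\eta\ll u,\qquad u/\sigma\le\delta\ll\sigma .
\end{equation}
They are chosen at the end, and the exponents hidden in $\lesssim$ do not depend on them.

\paragraph{Nodes}
For real $\theta$ and $p\in\cP_{s+1}$,
\begin{equation}\label{eq:schur}
\|p\|\lesssim\|(x-\theta)p\|.
\end{equation}
Indeed, the coefficient norm and the maximum norm on $[-1,1]$ agree up to a power of $s$. For $|\theta|\le1$, apply the mean value theorem and Markov's inequality to $(x-\theta)p$. For $|\theta|>1$, use $|x-\theta|\ge|x-\operatorname{sign}\theta|$.

For $m\in\{s,s+2\}$, the nodes $t_i=\cos(2\pi i/(2m+1))$, $1\le i\le m$, satisfy
\begin{equation}\label{eq:nodes}
1-|t_i|\gtrsim1,\qquad |\phi_j(t_i)|\gtrsim1\ \ (j\le s+1),\qquad
\|p\|\lesssim\max_i|p(t_i)|\ \ (p\in\cP_{m-1}).
\end{equation}
The second property holds because $2m+1$ is odd. For the third, the trapezoidal rule with $2m+1$ points integrates $(1-\cos\vartheta)^2p(\cos\vartheta)^2$ exactly, and \eqref{eq:schur} applies. All three properties survive perturbations of the nodes of size $\ll1$.

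Let $\omega\in\phi_s+\cP_{s-1}$ vanish at the nodes for $m=s$. Applying the third property to $\omega-\phi_s$ gives $\|\omega\|\lesssim1$. Applying it to $\omega/(x-t_i)$ gives $|\omega'(t_i)|\gtrsim1$. So a perturbation of $\omega$ in $\cP_{s-1}$ of size $\tau\ll1$ keeps the zeros real and moves them by $\lesssim\tau$. Fix $\tau$ as a negative power of $s$ such that the zeros of each of
\[
\omega,\qquad \omega\pm\tau\phi_i\ \ (0\le i<s),\qquad \omega+\tau(\phi_i+\phi_j)\ \ (0\le i<j<s)
\]
satisfy \eqref{eq:nodes}. There are $M$ such polynomials; call them $\omega_1,\dots,\omega_M$.

For a symmetric $X$ of order $s+1$, finite differences of the numbers $\omega_a^TX\omega_a$ recover $X$ in the basis $\phi_0,\dots,\phi_{s-1},\omega$. Therefore
\begin{equation}\label{eq:table}
X\mapsto(\omega_a^TX\omega_a)_{a=1}^M\quad\text{is bijective, with inverse of norm}\ \lesssim1 .
\end{equation}

\paragraph{The receiver's rows}
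Given an index $a$, let $D_a$ be the diagonal matrix of the rounded zeros of $\omega_a$. Let $\hat U$ be the result of \eqref{eq:kernel} for $D_a$ and the initial vector $\xi\one$, where $\one$ is a vector of ones and $\xi$ is the rounded value of $\big((1-2(s+2)\sigma^2)/s\big)^{1/2}$.

By \eqref{eq:nodes} and Lemma~\ref{lem:rec}, the restriction of $\hat U$ to $\cP_{s-1}$ has an inverse of norm $\lesssim1$, and $\|\hat U\omega_a\|\lesssim u$. The kernel of $\hat U$ on $\cP_s$ is thus spanned by a polynomial
\[
\hat\omega\in\phi_s+\cP_{s-1},\qquad \|\hat\omega-\omega_a\|\lesssim u .
\]

\paragraph{The sender's rows}
Let $X$ be symmetric with $\|X\|\le\eta$, padded with zeros to order $s+2$. Let $D$ be the diagonal matrix of the rounded nodes for $m=s+2$. Then $Z_0=Y(D,\one)$ is square and $\|Z_0^{-1}\|\lesssim1$.

For a square matrix $W$ of order $s+2$, define $W'$ by $W'\phi_0=0$ and $W'(xp)=D(W-W')p$ for $p\in\cP_s$. It depends linearly on $W$, and Lemma~\ref{lem:rec} with the matrix $-D$ gives $\|W'\|\lesssim\|W\|$. Put
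\[
Z_1=Z_0+W-W',\qquad Z_2=Z_0+W' .
\]
Then $Z_2(xp)=DZ_1p$ on $\cP_s$, and
\[
Z_1^TZ_1+Z_2^TZ_2=2Z_0^TZ_0+Z_0^TW+W^TZ_0+\Phi(W),
\]
where $\Phi(W)$ is symmetric, continuous in $W$, and of norm $\lesssim\|W\|^2$. Since $\eta\ll1$, the map $W\mapsto\frac12Z_0^{-T}(X-\Phi(W))$ preserves the ball of radius $\eta\|Z_0^{-1}\|$. By Brouwer's theorem it has a fixed point. For this $W$,
\begin{equation}\label{eq:gram}
Z_1^TZ_1+Z_2^TZ_2=2Z_0^TZ_0+X,\qquad \|Z_i-Z_0\|\lesssim\eta .
\end{equation}

We now define floating point matrices $\hat Z_1,\hat Z_2$. Their initial columns are the rounded vectors $\sigma Z_1\phi_0$ and $\sigma Z_2\phi_0$. The other columns come from the last two formulas of \eqref{eq:kernel}, with $w_j$ replaced respectively by
\[
w_j^{(1)}=\text{the rounded value of }\sigma Z_1(x\phi_j),\qquad w_j^{(2)}=\fl\big(D(\hat Z_1\phi_j)\big),\qquad 0\le j\le s .
\]
Applying Lemma~\ref{lem:rec} with the zero matrix to the two differences in turn gives
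\begin{equation}\label{eq:zhat}
\|\hat Z_i-\sigma Z_i\|\lesssim\sigma u .
\end{equation}
Both $w_j^{(1)}$ and $\fl(D(\hat Z_2\phi_j))$ are within $\lesssim\sigma\eta$ of $\sigma DZ_0\phi_j$. So every entry of $w_j^{(1)}$ has modulus $\gtrsim\sigma$, and the linear map $F$ on $\cP_s$ defined by the exact differences
\[
F\phi_j=w_j^{(1)}-\fl\big(D(\hat Z_2\phi_j)\big)
\]
has $\|F\|\lesssim\sigma\eta$. Note that $\hat U$ does not depend on $X$, and $\hat Z_1,\hat Z_2$ do not depend on $a$.

\begin{lem}\label{lem:real}
For every $a$ and $X$ there is a symmetric floating point matrix $A$ with $\|A\|\le1$ for which \eqref{eq:kernel} returns exactly
\[
\Yh=\begin{bmatrix}\hat U\\ \hat Z_1\\ \hat Z_2\end{bmatrix}
\]
from the first column $\hat y_0$ of this matrix. With $v_1=\hat y_0/\|\hat y_0\|$, we have $\|\Yh-Y\|\lesssim u$ and $\|\Yh^+\|\lesssim1/\sigma$.
\end{lem}
\begin{proof}
Put $z=\hat Z_1\hat\omega$ and $g=F\hat\omega$, so that $\|z\|\gtrsim\sigma$ and $\|g\|\lesssim\sigma\eta$. The symmetric matrix
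\[
S=\frac{gz^T+zg^T}{\|z\|^2}-\frac{g^Tz}{\|z\|^4}\,zz^T
\]
satisfies $Sz=g$ and $\|S\|\lesssim\eta$. Since $F-S\hat Z_1$ annihilates $\hat\omega$, there is a matrix $B$ with
\[
B\hat U+S\hat Z_1=F\ \text{ on }\cP_s,\qquad \|B\|\lesssim\sigma\eta .
\]
Round $B$ and $S$ entrywise to $\hat B$ and $\hat S$, and set
\[
A=\begin{bmatrix}D_a&\hat B^T&0\\ \hat B&\hat S&D\\ 0&D&0\end{bmatrix}.
\]
By \eqref{eq:nodes} and $\eta\ll1$, we have $\|A\|\le1$.

We evaluate $\fl(A\hat y_j)$ for the column $\hat y_j=\Yh\phi_j$, $j\le s$. Recall that $w+e$ rounds to $w$ if $w$ is a floating point number and $|e|<u|w|/2$.

In a row of the first block, the first nonzero term comes from $D_a$ and has modulus $\gtrsim1$. Each later term has modulus $\lesssim\sigma^2\eta\ll u$ and leaves the partial sum unchanged. The result is $\fl(D_a(\hat U\phi_j))$.

In the second block, the partial sums over $\hat B$ and $\hat S$ differ from $F\phi_j$ by $\lesssim u\sigma\eta$. The last nonzero terms are the entries of $\fl(D(\hat Z_2\phi_j))$. Before the final rounding, the sum therefore differs from $w_j^{(1)}$ by $\lesssim u\sigma\eta$. The entries of $w_j^{(1)}$ have modulus $\gtrsim\sigma$ and $\eta\ll1$, so the result is exactly $w_j^{(1)}$.

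The third block gives $w_j^{(2)}$ by definition. Induction on $j$ shows that \eqref{eq:kernel} returns $\Yh$.

The choice of $\xi$, together with \eqref{eq:gram}, \eqref{eq:zhat}, and $\sigma^2\eta\ll u$, gives $|\|\hat y_0\|-1|\lesssim u$. The two bounds now follow from \eqref{eq:fwd} and from $\|\hat Z_1^{-1}\|\lesssim1/\sigma$.
\end{proof}

\begin{lem}\label{lem:dec}
From $\hat U$ and any $\delta$-accurate output for this instance, the receiver can compute $\omega_a^TX\omega_a$ with error $\lesssim\delta$.
\end{lem}
\begin{proof}
We first show that the local conditions force $\hat V_{s+1}$ to be nearly orthonormal. They give $(\alpha_j^2+\beta_{j+1}^2)^{1/2}\le(1+O(\delta))(\beta_j+2)$, so all the scalars are $O(s)$.

Let $R_j$ be the strictly upper triangular part of $\hat V_j^T\hat V_j$, and let $f_i$ be the vector in \eqref{eq:a}. Paige's identity (see \cite{P76} or \cite[Section 4.1]{CG}) is an algebraic consequence of the symmetry of $A$. It states that
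\[
\hat T_jR_j-R_j\hat T_j=\beta_{j+1}\hat V_j^T\hat v_{j+1}e_j^T+\Xi_j ,
\]
where each entry of $\Xi_j$ is a signed sum of at most three terms of the forms $\beta_{i+1}\hat v_i^T\hat v_{i+1}$, $\hat v_i^Tf_l$, and $\beta_i(\|\hat v_{i-1}\|^2-\|\hat v_i\|^2)$. Thus $\|\Xi_j\|\lesssim\delta$. For a unit eigenvector $y$ of $\hat T_j$, with eigenvalue $\theta$, the quadratic form of the left side vanishes. Hence
\begin{equation}\label{eq:paige}
|\beta_{j+1}y_j|\;|(\hat V_jy)^T\hat v_{j+1}|\lesssim\delta .
\end{equation}

Suppose $j\le s$ and $\|\hat V_j^T\hat V_j-I\|\le1/2$, which is true for $j=1$. Then $\hat V_jy=\Yh p$ with $p\in\cP_{j-1}$ and $\|p\|\gtrsim1$. By \eqref{eq:a} and Lemma~\ref{lem:real},
\[
\big\|\Yh\big((x-\theta)p\big)-\beta_{j+1}y_j\hat v_{j+1}\big\|\lesssim\delta+u\|p\| .
\]
By \eqref{eq:schur}, $\|\Yh((x-\theta)p)\|\gtrsim\sigma\|p\|$. Since $u,\delta\ll\sigma$, we get $|\beta_{j+1}y_j|\gtrsim\sigma$. Using \eqref{eq:paige} for an orthonormal eigenbasis gives $\|\hat V_j^T\hat v_{j+1}\|\lesssim\delta/\sigma$, with an exponent independent of $j$. Summing these bounds over the columns and using $\delta\ll\sigma$ continues the induction. Hence $\|\hat V_{s+1}^T\hat V_{s+1}-I\|\le1/2$.

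It follows that $\hat V_s$ spans $\Yh\cP_{s-1}$ and that $\hat v_{s+1}$ has distance at least $1/2$ from this space. Write $p_{s+1}=\gamma\hat\omega+\tilde p$ with $\tilde p\in\cP_{s-1}$. Since $\|\Yh\hat\omega\|\lesssim\sigma$, we have $|\gamma|\gtrsim1/\sigma$. Also $\|\tilde p\|\lesssim\|\hat U\tilde p\|=\|\hat Up_{s+1}\|\le2$. So $p_*=p_{s+1}/\gamma$ satisfies $\|p_*-\omega_a\|\lesssim\sigma$.

Dividing \eqref{eq:c} by $\gamma^2\sigma^2$ and using \eqref{eq:gram} and \eqref{eq:zhat}, we find that
\[
\frac{\gamma^{-2}-\|\hat Up_*\|^2}{\sigma^2}-2\|Z_0p_*\|^2
\]
differs from $p_*^TXp_*$ by $\lesssim\delta$. The receiver can compute this number. Finally, $|p_*^TXp_*-\omega_a^TX\omega_a|\lesssim\sigma\eta\le u/\sigma\le\delta$.
\end{proof}

\paragraph{Counting bits}
Fix a large absolute $k$. Let $u$ be the largest power of two not exceeding $s^{-k}\eps$, and put
\[
\sigma=s^k/\Gamma,\qquad \eta=s^{-k}u/\sigma^2 .
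\]
Condition \eqref{eq:range} implies $\Gamma\ge s^{2\kappa}$ and $\eps\Gamma^2\le s^{-2\kappa}$. For $\kappa$ large compared with $k$, it therefore implies \eqref{eq:par}, and Lemma~\ref{lem:real} produces $(\eps,\Gamma)$-instances.

Let $s^{k'}\delta$ bound the error in Lemma~\ref{lem:dec}. Given a table $\chi\in\{0,\dots,K-1\}^M$, choose $X$ with $\omega_a^TX\omega_a=3s^{k'}\delta\chi_a$ for all $a$. By \eqref{eq:table}, $\|X\|\lesssim K\delta$. Since $\eta\ge\frac12s^{-4k}\eps\Gamma^2$, we have $\|X\|\le\eta$ for $K=\lceil4\eps\Gamma^2/(s^\kappa\delta)\rceil$ and large $\kappa$.

The message $\mathsf m$ depends only on $\chi$ and the random bits. For each $a$, it lets the receiver find $\chi_a$ with probability at least $\varrho$. Take $\chi$ uniformly at random and condition all mutual informations on the random bits. Independence of the entries and Fano's inequality give
\[
L\ge I(\chi;\mathsf m)\ge\sum_{a=1}^MI(\chi_a;\mathsf m)\ge M(\varrho\log_2K-1)\ge\varrho M\log_2(K/4).
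\]
This proves (i).

\subsection{Proof of Theorem~\ref{thm:bits}(ii)}

Each processor rounds the entries of its contribution to $G$ to integer multiples of $\Delta=\delta/(s^kP\Gamma^2)$. The sum $\tilde G$ satisfies $\|\tilde G-G\|\le s^{1-k}\delta/\Gamma^2$. Since $G\succeq\Gamma^{-2}I$, Lemma~\ref{lem:sub} gives a $\delta$-accurate output from $\tilde G$ when $k$ and $\kappa$ are large. It remains to transmit $\tilde G$.

Call the $2s+1$ entries in positions $(0,j)$, $0\le j\le s$, and $(j,s)$, $1\le j\le s$, the generators. By \eqref{eq:mom}, each entry of $H$ is a fixed combination of its generators, with coefficients of total modulus at most $2$. Since $\|\tilde G-H\|\lesssim\eps$, the generators of $\tilde G$ predict each of its other entries with error $\lesssim\eps$.

The generators of $\tilde G$ have modulus at most $2$, so they are recovered by summing the corresponding integers modulo a power of two of size $O(1/\Delta)$. Every other entry is recovered from its prediction and its sum modulo a power of two of size $\lesssim\eps/\Delta$. All these sums are taken in the same reduction. Adding their lengths proves (ii).\qed

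\section{Accuracy of Ritz values with several reductions}\label{sec:rounds}

An \emph{$(r,q)$-scheme} is a deterministic method that knows $s,\eps,\Gamma$ and works in $r$ rounds. In each round it chooses at most $q$ symmetric matrices $F$, depending on earlier answers, and receives the exact numbers $\operatorname{tr}(F\Yh^T\Yh)$. Every inner product $(\Yh p)^T(\Yh p')$ is such a query. The scheme has no other access to the instance. We compare its results with the Ritz values from $s$ exact Lanczos steps on $(A,v_1)$.

In this section $c$, $C$, and the constants in $O(\cdot)$ are positive and depend only on $s$. The meaning of $\lesssim$ and $\ll$ is unchanged.

\begin{thm}\label{thm:rounds}
Let $r\ge1$ and let $\delta_r$ be given by \eqref{eq:dr}.
\begin{enumerate}
\item[(i)] Suppose $1\le q\le s^2/(2r^2)$, $\Gamma\ge C$, and $\eps\Gamma\le c$. Every $(r,q)$-scheme that estimates the largest Ritz value has error at least $c\min\{1,\delta_r\}$ on some $(\eps,\Gamma)$-instance with $A$ tridiagonal of order $s+2$.
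\item[(ii)] If $\delta_r\ll1$, there is an $(r,2s+1)$-scheme, using only inner products, that gives a $\delta$-accurate output and finds all Ritz values to within $\delta$, where $\delta\lesssim\delta_r$.
\item[(iii)] Let $\ell=\lceil s/r\rceil$ and $\eps\Gamma\le c$. With $(\ell+1)(2\ell+1)$ inner products in each of $r$ rounds, all Ritz values can be found to within $C\eps\Gamma$.
\end{enumerate}
\end{thm}

\paragraph{Remarks}
For $s\ge5r^2$, parts (i) and (ii) determine the optimal order in $\eps$ and $\Gamma$. It is the same for every $q$ between $2s+1$ and $s^2/(2r^2)$. Part (iii) shows that the upper end of this range is correct up to an absolute factor. For $r=1$, the proof of (i) covers every $q<s(s+1)/2$. So omitting $2s+4$ of the $(s+2)(s+3)/2$ inner products of \cite{CG} brings back the factor $\Gamma^2$, even if the rest are exact.

Part (ii) gives error $\lesssim\eps\Gamma$ with two short reductions when $\Gamma\le\eps^{-1/2}$ and $\eps\Gamma\ll1$. For all $\eps\Gamma\ll1$, it does so with $1+\lceil\log_2\log_2(1/\eps)\rceil$ of them. With $\eps$ replaced by $\eps^2$, one short reduction is enough. The lower bounds are thus a price of keeping the basis in working precision.

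\subsection{Proof of Theorem~\ref{thm:rounds}(i)}

We choose a leading block of $A$ whose basis errors can cancel the effect of the remaining blocks on the first round. What remains is a smaller problem with one round fewer and with precision $\sqrt\eps$. The choice of the block rests on an algebraic fact.

\begin{lem}\label{lem:alg}
Let $\cL$ be a space of real polynomials with $F(x,y)=F(y,x)$, and suppose $\dim\cL<\binom{\ell+2}2$. There are distinct $t_1,\dots,t_\ell\in[-1/2,0]$ such that no nonzero $F\in\cL$ has $F(t_i,\cdot)=0$ for all $i$.
\end{lem}
\begin{proof}
Let $\rho(\cL)$ be the largest rank of the map $F\mapsto F(t,\cdot)$ on $\cL$. This rank is attained for all but finitely many $t$. We claim that
\begin{equation}\label{eq:rank}
\dim\cL\le\binom{\rho(\cL)+1}2 .
\end{equation}
We use induction on the dimension; the zero space is trivial. Let $d$ be the largest degree in $y$ that occurs in $\cL$, and let $\cL'$ be the subspace of degree less than $d$ in $y$. Evaluation at a generic $t$ shows $\rho(\cL')\le\rho(\cL)-1$.

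Let $F_1,\dots,F_k$ represent a basis of $\cL/\cL'$. Their coefficients of $y^d$ are independent polynomials in $x$, and these are the limits of $F_i(\cdot,t)/t^d$ as $t\to\infty$. So the $F_i(\cdot,t)$ are independent for large $t$. By symmetry, $k\le\rho(\cL)$. This proves \eqref{eq:rank}.

Now choose $t_1$ generically and pass to the kernel of $F\mapsto F(t_1,\cdot)$. If $\dim\cL>\binom{\ell+1}2$, the dimension drops by at least $\ell+1$, by \eqref{eq:rank}. Otherwise it drops by at least one or is already zero. In each case the new dimension is less than $\binom{\ell+1}2$. After $\ell$ such steps it is zero.
\end{proof}

A Jacobi matrix is a symmetric tridiagonal matrix with positive off-diagonal entries. We regard symmetric matrices of order $m+1$ as forms on $\cP_m$.

\begin{lem}\label{lem:mask}
Let $1\le\ell\le m\le s+1$. There is a finite set of Jacobi matrices of order $\ell$, with spectra in $[-1/2,0]$, that has the following property. Given fewer than $\binom{\ell+2}2$ queries, there are a member $J$ of the set and a linear map $\Lambda$ on forms, with $\|\Lambda\|\le C$, such that for every form $X$:
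\begin{itemize}
\item $\Lambda X$ and $X$ give the same answers to the queries;
\item $p^T(\Lambda X)p'=0$ whenever $p(J)=p'(J)=0$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\cL$ be the span of the queries, and identify $F$ with $\sum F_{ij}\phi_i(x)\phi_j(y)$. Take the nodes from Lemma~\ref{lem:alg} and any Jacobi matrix $J$ with these eigenvalues. Put $k_i=(\phi_j(t_i))_{j=0}^m$.

Let $\mathcal D$ be the span of all forms $k_ig^T+gk_i^T$ with $g\in\mathbb R^{m+1}$. These forms vanish on the pairs $p,p'$ in the statement. If $F\in\cL$ is orthogonal to $\mathcal D$ in the trace inner product, then $Fk_i=0$ for all $i$, so $F=0$. Hence the orthogonal projection onto $\cL$ maps $\mathcal D$ onto $\cL$. Let $\Lambda$ be this projection followed by a right inverse with values in $\mathcal D$.

The same $J$ works, with a uniformly bounded right inverse, for all subspaces near $\cL$. Compactness of the Grassmannians gives a finite set and a uniform bound.
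\end{proof}

Fix such a $J$, and let $\omega$ be its characteristic polynomial divided by the product of its subdiagonal entries. We give $p\in\cP_m$ the coordinates $(p(J)e_1,p')$, where $p'\in\cP_{m-\ell}$ is the quotient of $p$ by $\omega$. Since $J$ comes from a finite set, this changes norms by bounded factors. In these coordinates, the trailing diagonal block of $\Lambda X$ is zero.

For a Jacobi matrix $A$ of order $m+1$, write $Y_A$ for the square matrix of $p\mapsto p(A)e_1$ on $\cP_m$. Consider
\begin{equation}\label{eq:glue}
A=\begin{bmatrix}J&b\,e_\ell e_1^T\\ b\,e_1e_\ell^T&A'\end{bmatrix},\qquad \|A'\|\le1,\quad 0<b\le1 .
\end{equation}
For $\deg p<\ell$ we have $p(A)e_1=(p(J)e_1,0)$. Also $\omega(A)e_1=be_{\ell+1}$, so $(\omega p')(A)e_1=b\,p'(A)e_{\ell+1}$. In the new coordinates, therefore,
\begin{equation}\label{eq:block}
Y_A=\begin{bmatrix}I&Q\\0&Z\end{bmatrix},\qquad Q=O(b^2),\qquad Z=bY_{A'}+O(b^2).
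\end{equation}
Moreover, $Q/b^2$ and $Z/b$ are polynomials in $b$ and the entries of $A'$.

The next lemma shows that a change of the Gram matrix by $\Lambda X$ can be produced by a basis error of the same size.

\begin{lem}\label{lem:fac}
Let $W=\left[\begin{smallmatrix}I&Q\\0&Z\end{smallmatrix}\right]$, where $Z$ is square with smallest singular value $z\in(0,1]$. Let $E$ be symmetric with zero trailing block. If $\|Q\|+\|E\|\le cz$, there is a square $\hat W$ with
\[
\hat W^T\hat W=W^TW+E,\qquad \|\hat W-W\|\le C\|E\| .
\]
\end{lem}
\begin{proof}
Take the first block row of $\hat W$ to be $[(I+E_{11})^{1/2},\hat Q]$, where $\hat Q=(I+E_{11})^{-1/2}(Q+E_{12})$. It is within $C\|E\|$ of $[I,Q]$. For small $c$, the matrix $\Omega=Q^TQ-\hat Q^T\hat Q$ satisfies
\[
\|\Omega\|\le C\|E\|(\|Q\|+\|E\|)\le z\|E\|\le z^2/2 .
\]
Write $Z=U(Z^TZ)^{1/2}$ with $U$ orthogonal, and take the second block row to be $[0,U(Z^TZ+\Omega)^{1/2}]$. This gives the required Gram matrix. For positive definite $S_1,S_2$, one has $\|S_1^{1/2}-S_2^{1/2}\|\le\|S_1-S_2\|/\lambda_{\min}(S_1)^{1/2}$ \cite[Theorem 6.2]{Hig}. So the second block row is within $\|E\|$ of $[0,Z]$.
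\end{proof}

A \emph{chain} is a family $A(t)$, $0\le t\le1/8$, of Jacobi matrices with diagonal blocks $J_1,\dots,J_r,J_*(t)$, where
\[
J_*(t)=\begin{bmatrix}1/2+t&1/8&0\\1/8&0&1/8\\0&1/8&0\end{bmatrix}.
\]
Each $J_i$ has spectrum in $[-1/2,0]$, and the entries joining consecutive blocks lie in $(0,1/16]$. Only $J_*$ depends on $t$. The joining entries form a matrix of norm at most $1/8$, so $\|A(t)\|\le1$. Below, an instance of degree $m$ has $v_1=e_1$ and a square $\Yh$ of order $m+1$, with $\|\Yh-Y_A\|\le\eps$ and $\|\Yh^{-1}\|\le\Gamma$.

\begin{lem}\label{lem:elim}
Let $\ell_1,\dots,\ell_r\ge1$ and $m=2+\sum\ell_i\le s+1$. Suppose $\eps\le1$ and
\begin{equation}\label{eq:window}
C\eps^{-1+2^{1-r}}\le\Gamma\le\eps^{-1+2^{-r}} .
\end{equation}
Consider a scheme with fewer than $\binom{\ell_i+2}2$ queries in round $i$. There are a chain and two $(\eps,\Gamma)$-instances of degree $m$, with matrices $A(0)$ and $A(t)$, that give identical answers, where $t\ge c\,\eps^{2-2^{1-r}}\Gamma^2$.
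\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:mask} to the first round, with $\ell=\ell_1$, and use the associated coordinates. We argue by induction on $r$.

\emph{One round.} In \eqref{eq:glue}, take $A'=J_*(t)$, $b=C_1/\Gamma$, and $t=c_1\eps\Gamma^2\le c_1$. We choose $C_1$ large, then $c_1$ small, and then the constant in \eqref{eq:window} so large that $b$ is small.

The matrices $Y_{J_*(t)}$ have uniformly bounded inverses. By \eqref{eq:block}, the smallest singular values of $Z$, $Y_{A(0)}$, and $Y_{A(t)}$ are at least $cb\ge2/\Gamma$. The polynomial dependence noted after \eqref{eq:block} gives
\[
X:=Y_{A(t)}^TY_{A(t)}-Y_{A(0)}^TY_{A(0)}=O(b^2t).
\]
Since $\|Q\|+\|\Lambda X\|=O(b^2)$, Lemma~\ref{lem:fac} applies with $W=Y_{A(t)}$ and $E=-\Lambda X$. It gives a basis $\Yh$ with $\|\Yh-Y_{A(t)}\|\le Cb^2t\le\eps$. The smallest singular value of $\Yh$ is at least $2/\Gamma-\eps\ge1/\Gamma$. Its Gram matrix differs from that of $Y_{A(0)}$ by $X-\Lambda X$, which no query detects. The two instances are $(A(0),Y_{A(0)})$ and $(A(t),\Yh)$.

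\emph{Removing a round.} Let $r\ge2$. For small constants $c_1,c_2\le1$, put
\[
\eps'=\sqrt\eps,\qquad b=c_1\sqrt\eps,\qquad \Gamma'=c_2b\Gamma .
\]
To each form $G'$ on $\cP_{m-\ell}$ associate the form
\begin{equation}\label{eq:lift}
\diag(I,0)+X-\Lambda X,\qquad X=\diag(0,b^2G').
\end{equation}
Its first round answers do not depend on $G'$. Each later answer is a known affine function of $G'$. The remaining rounds therefore define a scheme for $G'$, with the same numbers of queries.

If the constant in \eqref{eq:window} is large enough, then $(\eps',\Gamma')$ satisfies \eqref{eq:window} for $r-1$. Induction gives two indistinguishable $(\eps',\Gamma')$-instances with matrices $A'(0)$ and $A'(t)$, where
\[
t\ge c\,(\eps')^{2-2^{2-r}}(\Gamma')^2=c\,(c_1c_2)^2\,\eps^{2-2^{1-r}}\Gamma^2 .
\]

For each of these instances $(A',\Yh')$, form $A$ by \eqref{eq:glue} and put $G'=\Yh'^T\Yh'$. Take $W=\diag(I,b\Yh')$ and $E=-\Lambda X$. Then $\|E\|=O(b^2)$ and $z\ge b/\Gamma'$. Since $\Gamma'\le\eps^{-1/2}$, we have $b^2\le c_1b/\Gamma'$, so Lemma~\ref{lem:fac} applies for small $c_1$. It gives a basis $\Yh=W+O(b^2)$ whose Gram matrix is exactly \eqref{eq:lift}. By \eqref{eq:block},
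\[
\|\Yh-Y_A\|\le C(b^2+b\eps')\le\eps,\qquad \|\Yh^{-1}\|\le C\Gamma'/b\le\Gamma ,
\]
when $c_1$ and $c_2$ are small. The two resulting instances give identical answers in all $r$ rounds.
\end{proof}

We can now prove (i). For a chain of order $s+2$, the Ritz values are the eigenvalues of the leading submatrix of order $s$. This submatrix is $\diag(J_1,\dots,J_r,1/2+t)$ plus a matrix of norm at most $1/8$. Let $\theta(t)$ be its largest eigenvalue and $y$ a unit eigenvector for $\theta(0)$. Then $1/2\le\theta(0)\le y_s^2/2+1/8$, so $y_s^2\ge3/4$ and
\[
\theta(t)\ge\theta(0)+3t/4 .
\]
A scheme that cannot distinguish $A(0)$ from $A(t)$ thus has error at least $3t/8$ on one of them.

Put $\ell_i=\lceil s/r\rceil-1$ for $i<r$, and choose $\ell_r$ so that $\sum\ell_i=s-1$. The assumption on $q$ implies $r<s$. Thus $\ell_i\ge\lceil s/r\rceil-1\ge1$ and $q<\binom{\ell_i+2}2$ for every $i$. In the range \eqref{eq:window}, which is nonempty for small $\eps$, Lemma~\ref{lem:elim} gives error at least $c\,\eps^{2-2^{1-r}}\Gamma^2$. For larger $\Gamma$, the instances from the upper end of the range are still admissible and give error at least $c$. For smaller $\Gamma$, we have $\delta_r\le C\eps\Gamma$.

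It remains to show that the error is always at least $c\eps\Gamma$. Take \eqref{eq:glue} with a fixed $J$ of order $s-1$, $A'=J_*(t)$, $b=C_1/\Gamma$, and $t=c_1\eps\Gamma$. Then $\|Y_{A(t)}-Y_{A(0)}\|\le Cbt\le\eps$ and $\|Y_{A(0)}^{-1}\|\le\Gamma$. So the single basis $Y_{A(0)}$ is admissible for both matrices. This proves (i).

\subsection{Proof of Theorem~\ref{thm:rounds}(ii) and (iii)}

For (ii), put $h=2s+1$ and $\tilde\eps=18h(s+1)\eps$. The scheme maintains a number $\tau\ge\tilde\eps^2$ and a matrix $\Pi$ with
\begin{equation}\label{eq:inv}
H+\tau I\preceq\Pi\preceq3(H+\tau I).
\end{equation}
Since $\|H\|\le s+1$, we can start with $\tau_0=s+1$ and $\Pi=2\tau_0I$.

Let $S=\Pi^{-1/2}$. On $\cP_s$ we have $\|YS\|\le1$ and $\|(\Yh-Y)S\|\le\eps/\sqrt\tau\le1$. Hence $\|S(G-H)S\|\le3\eps/\sqrt\tau$.

The space $S\cH S$ has dimension $h$. Fix a basis of it, and choose $h$ matrix positions for which the determinant of the basis entries has maximal modulus. By Cramer's rule, every entry of a member of $S\cH S$ is a combination of its entries in these positions, with coefficients of modulus at most one.

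The scheme queries these $h$ entries of $SGS$, each of which is an inner product. Let $\tilde G\in\cH$ be such that $S\tilde GS$ has the same entries there. Then $\|S(\tilde G-H)S\|\le3h(s+1)\eps/\sqrt\tau$, and \eqref{eq:inv} gives
\begin{equation}\label{eq:step}
\pm(\tilde G-H)\preceq\frac{\tilde\eps}{2\sqrt\tau}\,(H+\tau I).
\end{equation}
Put $\tau'=\tilde\eps\sqrt\tau\ge\tilde\eps^2$. The right side of \eqref{eq:step} is at most $\frac12(H+\tau'I)$, so $\Pi'=2\tilde G+2\tau'I$ satisfies \eqref{eq:inv} with $\tau'$. After $i$ rounds,
\[
\tau_i=\tilde\eps^{\,2-2^{1-i}}\,\tau_0^{2^{-i}}\lesssim\eps^{2-2^{1-i}} .
\]

Before the last round, raise $\tau$ to $\max\{\tau_{r-1},\Gamma^{-2}\}$ and add the same increment times $I$ to $\Pi$. This preserves \eqref{eq:inv}. Since $H\succeq I/(4\Gamma^2)$, inequality \eqref{eq:step} now gives $\pm(\tilde G-H)\preceq\zeta H$ with
\[
\zeta=\tfrac12\tilde\eps\,(\tau^{-1/2}+4\tau^{1/2}\Gamma^2)\le3\tilde\eps\Gamma+2\tau_r\Gamma^2\lesssim\delta_r .
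\]
Lemma~\ref{lem:sub} completes the proof of (ii).

For (iii), run \eqref{eq:inner} with $\tilde G=G$. The $\ell$ steps starting from $p_j$ stay in $p_j\cP_\ell+p_{j-1}\cP_{\ell-1}$. This space has dimension at most $2\ell+1$, so one round supplies its Gram matrix.

The $\hat v_j$ have unit norm, consecutive ones are orthogonal, and all scalars are $O(1)$. Let $\lambda_j=\lambda_1/(\beta_2\cdots\beta_j)$ be the leading coefficient of $p_j$. Since $p_j/\lambda_j$ is the characteristic polynomial of $\hat T_{j-1}$, we have $c\lambda_j\le\|p_j\|\le C\lambda_j$. Also $\|p_j\|\le\Gamma$, and $\lambda_i\le C\lambda_j$ for $i\le j$. By \eqref{eq:res}, the recurrence errors up to step $j$ are $O(\eps\lambda_j)$.

For $i<j$, expand both sides of $\hat v_i^TA\hat v_j=\hat v_j^TA\hat v_i$ by the recurrence. The squared norms that occur for $i=j-1$ cancel, and we obtain
\[
\beta_{j+1}|\hat v_i^T\hat v_{j+1}|\le C\max_{k<l\le j}|\hat v_k^T\hat v_l|+C\eps\lambda_j .
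\]
By induction, $|\hat v_i^T\hat v_j|\le C\eps\lambda_j\le C\eps\Gamma$ for $i<j$. The matrix $V=Y[p_1,\dots,p_s]$ is a basis of the exact Krylov subspace and equals $\hat V_s+O(\eps\Gamma)$. Hence $V^TV=I+O(\eps\Gamma)$ and $V^TAV=\hat T_s+O(\eps\Gamma)$. The min-max theorem gives (iii).\qed

\section{Conclusions}\label{sec:con}

The Gram matrix of a Krylov basis is highly redundant in exact arithmetic, but most of that redundancy is unavailable at the accuracy reached by mixed precision. In the range of Theorem~\ref{thm:bits}, one reduction must carry $\Omega(s^2\log\Gamma)$ bits to make the local errors linear in $\Gamma$. Further short reductions recover accuracy at the rate \eqref{eq:dr}, which is optimal in the model of Theorem~\ref{thm:rounds}. These are statements about message length, and they do not conflict with the expectation in \cite{CG} that long messages cost little when latency dominates.

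Several questions remain. Theorem~\ref{thm:bits} does not cover $\delta>1/\Gamma$, nor variants that postpone the last normalization to a later reduction. Theorem~\ref{thm:rounds}(i) places no conditions on the output vectors, but it uses deterministic linear queries, worst-case normwise errors, and a constant obtained by compactness. It would be useful to make that constant explicit and to treat arbitrary messages over several rounds. Finally, our upper bounds assume exact local work in the first outer loop. We have not implemented them, and their extension to complete Lanczos and conjugate gradient solvers is left open.

\end{document}
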